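# Sample size thresholds of the VAR(1) model in a stationary setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A VAR(1) process with a known interaction graph and an unknown common noise variance is observed once, at equilibrium, in each of $N$ independent sites. We ask how large $N$ must be for the Gaussian likelihood, or the score matching loss, to be bounded. For score matching we give the answer for every graph: it is the size of the largest maximal class of the reversed graph. The same number is the likelihood threshold when all edges are reciprocal, and for acyclic networks with at most three levels. Thus a connected reciprocal network of $n$ species needs $n$ sites, however sparse it is. Deep acyclic networks behave differently. Among acyclic graphs with $n$ nodes and in-degree at most $d\ge2$, the largest likelihood threshold is $\min\{n,\sqrt{d^3n}\}$ up to absolute constants. For structural equation models on the same graphs it is at most $d+1$.

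## 1 Introduction

**VAR(1) model.** Let $X_t=\Lambda^TX_{t-1}+\epsilon_t$ in $\mathbb R^n$, with independent errors $\epsilon_t\sim\mathcal N(0,\omega I)$. A directed graph $G$ prescribes which interactions $\lambda_{ij}$ may be non-zero. If the spectral radius of $\Lambda$ is less than one, the stationary law is $\mathcal N(0,\Sigma)$, where
$$\Sigma=\Lambda^T\Sigma\Lambda+\omega I. \tag{1}$$
Following Liu [11], we treat both $\Lambda$ and $\omega>0$ as unknown.

**Problem statement.** Suppose that we have $N$ independent draws from the stationary law. When $N<n$, the sample covariance is singular, and the likelihood may be unbounded over the model. We study the least $N$ that rules this out, as a function of $G$.

**Motivation.** The setting of [11] comes from ecological surveys that can afford only one visit per site. That paper takes $\Sigma$ as known and studies what it says about $G$. In a survey, the species may well outnumber the sites. A sparse graph has only $O(n)$ parameters, so one might expect a bounded number of sites to be enough to fit it. We show that this is false, even for trees.

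**Related work.** Young, Yeung and Raftery [17] study the large-sample behaviour of maximum likelihood for equilibrium VAR(1) data with known noise covariance. Later work on this model [11, 13] concerns identifiability. The continuous-time analogue has been fitted by penalized likelihood [16], and its identifiability is studied in [1, 5]. We know of no earlier result on sample size thresholds for either model.

Thresholds are well studied for other Gaussian models. For undirected graphical models, the likelihood threshold is at most the treewidth plus one [4]. Uhler [14] and Gross and Sullivant [9] bound it by a rank, which [9] identifies with the threshold for score matching [8, 10]. The two thresholds can differ [3]. The closest result to ours is that of Drton, Fox, Käufl and Pouliot [7]: for a linear structural equation model (SEM) on any directed graph, cyclic or not, the likelihood threshold is the maximum in-degree plus one. In those models the precision matrix inherits sparsity from the graph. Under (1) it does not.

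**Our contribution.**

1. **The score matching threshold of every graph.** It is read from the maximal classes of [11], taken after reversing all edges (Theorem 1).
2. **Exact likelihood thresholds.** The same formula holds for the likelihood in two classes of graphs, which include bipartite networks and networks with only reciprocal edges (Theorem 2).
3. **A square-root law for acyclic graphs.** We prove a general upper bound (Theorem 3), and show that its order is attained for every in-degree $d\ge2$ (Theorem 4).

**Outline.** Section 2 defines the thresholds, and Section 3 collects spectral estimates. Section 4 treats score matching, and Section 5 the likelihood. Section 6 gives ecological examples. Two constructions are carried out in the appendices.

## 2 Thresholds of the VAR(1) model in a stationary setting

### 2.1 Problem settings

The graph $G$ has node set $[n]$ and contains every self-loop. We write $E_G$ for its number of edges, loops included. Loops are ignored when we speak of in-degree or acyclicity. Let $M_G$ be the set of real matrices of spectral radius less than one with $\lambda_{ij}=0$ unless $i\to j$ is an edge. The model is
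$$\mathbf M_G=\{\omega\Sigma_\Lambda:\Lambda\in M_G,\ \omega>0\},\qquad \Sigma_\Lambda=\sum_{k\ge0}(\Lambda^k)^T\Lambda^k .$$
The observations are the columns of $X\in\mathbb R^{n\times N}$, and $S=XX^T/N$. Up to normalization, the log-likelihood and the score matching loss are
$$\ell(\Sigma)=-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}S),\qquad J(\Sigma)=\tfrac12\operatorname{tr}(\Sigma^{-1}S\Sigma^{-1})-\operatorname{tr}\Sigma^{-1}.$$

**Definition 1.** The *maximum likelihood threshold* $\operatorname{mlt}(G)$ is the least $N_0\ge1$ such that, for all $N\ge N_0$ and Lebesgue-almost every $X$, the function $\ell$ is bounded above on $\mathbf M_G$. The *score matching threshold* $\operatorname{smt}(G)$ is defined likewise, with $J$ bounded below.

**Remark 1.** As in [7], the definition concerns boundedness rather than attainment. By continuity, nothing changes if all edge weights are required to be non-zero. It does matter that $\omega$ is unknown, since $\ell\le-n\log\omega$ for fixed $\omega$.

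### 2.2 Boundedness criteria

We write $|u|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. Put
$$K=\Sigma_\Lambda^{-1},\qquad \theta=\operatorname{tr}(KS),\qquad \|u\|_\Lambda^2=u^*\Sigma_\Lambda u=\sum_{k\ge0}|\Lambda^ku|^2 .$$
Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $G$ and $X$, but never on $\Lambda$. Optimizing over $\omega$ gives
$$\max_\omega\ell(\omega\Sigma_\Lambda)=n\log n-n-\log(\theta^n\det\Sigma_\Lambda),\qquad \min_\omega J(\omega\Sigma_\Lambda)=-\frac{(\operatorname{tr}K)^2}{2\operatorname{tr}(KSK)}. \tag{2}$$
So $\ell$ is bounded if and only if $\theta^n\det\Sigma_\Lambda\gtrsim1$. Since $\theta=\operatorname{tr}(K^{1/2}SK^{1/2})$, we also have
$$S\preceq\theta\Sigma_\Lambda,\qquad\text{and}\qquad S\preceq c\,\Sigma_\Lambda\ \Rightarrow\ \theta\le nc. \tag{3}$$

We always assume that no minor of $X$ vanishes, which holds almost everywhere. This has two consequences.

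* **(G1)** $v^*Sv\gtrsim|v|^2$ for all $v\in\mathbb C^n$ with at most $N$ non-zero entries.
* **(G2)** Every set of more than $N$ nodes is the support of a real vector $v$ with $X^Tv=0$.

For (G2), take a generic combination of the kernel vectors supported on the subsets of size $N+1$.

### 2.3 Main results

Let $\operatorname{an}(j)$ be the set of nodes with a directed path to $j$, and $\operatorname{an}_2(j)$ the set of those with such a path of length at most two. Both sets contain $j$. Define
$$a_G=\max_j|\operatorname{an}(j)|,\qquad b_G=\max_j|\operatorname{an}_2(j)|.$$
Theorems 1 and 2 give, for every graph,
$$b_G\le\operatorname{mlt}(G)\le\operatorname{smt}(G)=a_G .$$
Theorem 2 also gives conditions for equality in the second inequality. Theorems 3 and 4 show that each inequality can be off by a factor of order $\sqrt n$.

## 3 Spectral structure of VAR(1) in the stationary setting

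Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Lambda$. Put $r_i=1-|\mu_i|^2$ and $r=\max_ir_i$.

**Lemma 1.** *Let $\Lambda$ be a real matrix of spectral radius less than one.*

*(a) If $\Lambda v=\mu_iv$, then $\|v\|_\Lambda^2=|v|^2/r_i$, and hence $r_i\,v^*Sv\le\theta|v|^2$.*

*(b) $\|K\|\le nr$. Equivalently, $\|u\|_\Lambda^2\ge|u|^2/(nr)$ for all $u$.*

*Proof.* Part (a) follows from the geometric series and (3). For (b), equation (1) gives $I-K=K\Lambda^T\Sigma_\Lambda\Lambda$. The eigenvalues of $I-K$ lie in $[0,1]$, so
$$1-\|K\|\ge\det(I-K)=\prod_i(1-r_i)\ge1-nr. \qquad\square$$

When $G$ is acyclic, we number the nodes so that $\Lambda$ is upper triangular, and take $\mu_i=\lambda_{ii}$. Write $\Sigma_\Lambda=L^TL$ with $L$ upper triangular, and put
$$T=I-\Lambda^2,\qquad \bar r_j=\max_{i\le j}r_i,\qquad R=\operatorname{diag}(\bar r_1,\dots,\bar r_n).$$

**Lemma 2.** *If $G$ is acyclic, then $T=L^{-1}\Gamma RL$, where $\Gamma$ is upper triangular with entries of modulus at most $n$. In particular, $\|Tu\|_\Lambda\lesssim r\|u\|_\Lambda$.*

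*Proof.* The matrix $C=L\Lambda L^{-1}$ is upper triangular with diagonal $(\lambda_{ii})$, and $\|C\|\le1$ by (1). Its principal submatrix $B$ on $\{i,j\}$, for $i<j$, is also a contraction. Hence
$$0\le\det(I-B^TB)=r_ir_j-C_{ij}^2,$$
and $|C_{ij}|\le\bar r_j$. For $i<j$, every term of $(C^2)_{ij}=\sum_{l=i}^jC_{il}C_{lj}$ contains an off-diagonal entry of column $j$. Also $(I-C^2)_{jj}=r_j$. So column $j$ of $I-C^2$ has entries of modulus at most $n\bar r_j$. Take $\Gamma=(I-C^2)R^{-1}$. The last claim follows from $\|u\|_\Lambda=|Lu|$. $\square$

## 4 Maximal classes and score matching

A *maximal class* [11] is the set of descendants of a strongly connected component that no outside edge enters. The maximal classes of the reversed graph are the inclusion-maximal sets among the $\operatorname{an}(j)$. The largest therefore has $a_G$ nodes.

**Theorem 1.** *For every graph, $\operatorname{mlt}(G)\le\operatorname{smt}(G)=a_G$. If $N<a_G$, then $J$ is unbounded below for almost every $X$.*

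*Proof.* Let $N\ge a_G$. Each eigenvalue of $\Lambda$ belongs to the diagonal block of some strongly connected component. If $j$ lies in that component, the eigenvalue has an eigenvector in the invariant subspace $\mathbb C^{\operatorname{an}(j)}$. By (G1) and Lemma 1(a), $r\lesssim\theta$. Lemma 1(b) then gives $\|K\|\lesssim\theta$. It follows that $\theta^n\det\Sigma_\Lambda\gtrsim1$ and, by Cauchy–Schwarz, that
$$(\operatorname{tr}K)^2\lesssim\theta^2\le\operatorname{tr}(S)\operatorname{tr}(KSK).$$
By (2), $\ell$ is bounded above and $J$ is bounded below.

Now let $N<|\operatorname{an}(j)|$. By (G2), choose $v$ with support $\operatorname{an}(j)$ and $X^Tv=0$. For each $i\in\operatorname{an}(j)\setminus\{j\}$, let $\pi(i)$ be the next node on a shortest path to $j$. Define $A$ by
$$A_{ii}=1\ \ (i\ne j),\qquad A_{i\pi(i)}=-v_i/v_{\pi(i)}\ \ (i\in\operatorname{an}(j)\setminus\{j\}),$$
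with all other entries zero. Then $Av=0$. As $A$ is triangular after reordering, its other $n-1$ eigenvalues equal $1$.

Take $\Lambda=tA$ with $t\uparrow1$. Then $\Sigma_\Lambda v=v$, so $\Sigma_\Lambda$ preserves $v^\perp$. Let $\Pi$ be the orthogonal projector onto $v^\perp$. We have $\Pi\Lambda^k=(\Pi\Lambda)^k$ for $k\geq 1$, and all eigenvalues of $\Pi\Lambda$ on $v^\perp$ equal $t$. Lemma 1(b), applied to this restriction, gives
$$\|u\|_\Lambda^2\ge\sum_{k\ge0}|(\Pi\Lambda)^ku|^2\ge\frac{|u|^2}{n(1-t^2)}\qquad(u\in v^\perp).$$
Thus $K\to vv^T/|v|^2$, so $\operatorname{tr}K\to1$ and $\operatorname{tr}(KSK)\to0$. By (2), $J$ is unbounded below. $\square$

The matrix $A$ in this proof may have large Jordan blocks. They inflate $\det\Sigma_\Lambda$, which the likelihood penalizes and score matching does not. The next section examines when this penalty can be avoided or outweighed.

## 5 Likelihood threshold results

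### 5.1 Exact thresholds and reciprocal edges

Join two distinct nodes by an undirected edge when both $i\to j$ and $j\to i$ belong to $G$. A *cell* is a non-empty connected set in the resulting graph. In particular, every single node is a cell. The maximal cells are the *reciprocal components*.

**Theorem 2.** *For every graph, $\operatorname{mlt}(G)\ge b_G$. Moreover, $\operatorname{mlt}(G)=a_G$ in each of the following cases:*

1. *$\operatorname{an}(j)=\operatorname{an}_2(j)$ for all $j$;*
2. *every directed walk meets at most one reciprocal component of odd size.*

*In both cases, $\ell$ is unbounded for almost every $X$ when $N<a_G$.*

Case 2 covers all graphs whose edges are all reciprocal. For these, the threshold is the size of the largest maximal class of $G$ itself. It also shows that $\operatorname{mlt}(G)=n$ whenever the reciprocal edges connect all nodes.

The proof uses reciprocal edges to spread the eigenvalues around the unit circle.

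**Lemma 3.** *For every cell of size $m$ and every real monic polynomial $f$ of degree $m$, there is a real matrix supported on the edges within the cell whose characteristic polynomial is $f$ and whose adjugate has no zero entry.*

*Proof.* See Appendix A. $\square$

**Proposition 1.** *Let $V_0,\dots,V_m$ be disjoint cells. Suppose that each $V_i$ with $i\ge1$ sends an edge to $V_{\pi(i)}$, where $\pi(i)<i$. Put $n_0=|V_0|-1$ and $n_i=|V_i|$ for $i\ge1$, and call $i$ marked if $n_i$ is odd. If every chain $i,\pi(i),\pi^2(i),\dots,0$ contains at most two marked indices, then $\ell$ is unbounded whenever $N<\sum_i|V_i|$.*

*Proof.* Choose real monic polynomials $f_i$ of degree $n_i$ with simple roots on the unit circle, such that no two share a non-real root. If $i$ is unmarked, give $f_i$ no real root. If $i$ is marked, give $f_i$ exactly one real root: $-1$ if the chain from $i$ contains another marked index, and $+1$ otherwise. Finally, multiply $f_0(z)$ by $z$. Two indices on a common chain now have no root in common.

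Let $A_i$ realize $f_i$ on $V_i$ as in Lemma 3. Let $A$ have diagonal blocks $A_i$, weight $1$ on one chosen edge from each $V_i$ to $V_{\pi(i)}$, diagonal entry $1$ at each remaining node, and zeros elsewhere.

Every eigenvector of $A_i$, with eigenvalue $\zeta$ say, extends to an eigenvector $v$ of $A$. Indeed, go in increasing order through the indices $l\neq i$ whose chain contains $i$. If $k\to k'$ is the chosen edge leaving $V_l$, set
$$v_{V_l}=v_{k'}(\zeta I-A_l)^{-1}e_k. \tag{4}$$
Extend by zero elsewhere. By block triangularity, these vectors and the coordinate vectors of the remaining nodes form a basis. So $A$ is diagonalizable over $\mathbb C$, with a simple eigenvalue $0$ and all others of modulus one.

The null vector $v_0$ has support exactly $\bigcup_iV_i$. On $V_0$ it is proportional to a column of $\operatorname{adj}A_0$, and in (4) the matrix $A_l^{-1}$ has no zero entry. Conjugation by an invertible diagonal matrix preserves the support of $A$ and rescales the entries of $v_0$ arbitrarily. By (G2), we may therefore assume $X^Tv_0=0$.

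Take $\Lambda=tA$ with $t\uparrow1$, and write $u=\sum_{i=0}^{n-1}\alpha_iv_i$ in an eigenbasis. Uniformly in $k\ge1$, we have $|A^ku|^2\asymp\sum_{i\ge1}|\alpha_i|^2$. Hence
$$\|u\|_\Lambda^2\asymp|\alpha_0|^2+\frac1{1-t}\sum_{i\ge1}|\alpha_i|^2,\qquad u^*Su\lesssim\sum_{i\ge1}|\alpha_i|^2 .$$
Thus $\det\Sigma_\Lambda\asymp(1-t)^{1-n}$, while $\theta\lesssim1-t$ by (3). So $\theta^n\det\Sigma_\Lambda\to0$. $\square$

*Proof of Theorem 2.* Apply Proposition 1 to the single nodes of $\operatorname{an}_2(j)$, with $V_0=\{j\}$ and $\pi$ following shortest paths. The index $0$ is unmarked, and each chain has at most two other indices. This gives unboundedness for $N<b_G$. Together with Theorem 1, it settles case 1.

In case 2, apply Proposition 1 to the reciprocal components that partition $\operatorname{an}(j)$, with $j\in V_0$ and $\pi$ following shortest paths in the graph of components. Cells are strongly connected, so each chain is traversed by a directed walk. It therefore has at most one marked index other than $0$. This gives unboundedness for $N<a_G$, and Theorem 1 gives the matching upper bound. $\square$

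### 5.2 An upper bound for acyclic graphs

**Theorem 3.** *If $G$ is acyclic, then*
$$\operatorname{mlt}(G)\le\Big\lceil\, b_G+\sqrt{\tfrac32\,b_GE_G}\,\Big\rceil .$$

Fix $N\ge b_G+\sqrt{3b_GE_G/2}$. By Theorem 1, we may assume $N<n$. Put
$$p=\lfloor E_G/N\rfloor,\qquad k=\lfloor N/b_G\rfloor .$$
Then
$$3p<\sqrt{6E_G/b_G}<2k, \tag{5}$$
and in particular $p<k<n$.

The idea is to compare the small and the large eigenvalues of $\theta\Sigma_\Lambda$. A parameter count allows at most $p$ small ones (Lemma 4). Sparsity forces many large singular values in $T$ as soon as there is a small one (Lemma 5). An integration over all scales then shows that the large eigenvalues prevail in the determinant.

**Lemma 4.** *For almost every $X$, we have $s_{p+1}(K)\lesssim\theta$ on $M_G$.*

*Proof.* We use standard facts on semialgebraic sets [15, Chapters 4 and 6]. A semialgebraic family of non-empty sets has a semialgebraic selection. Taking semialgebraic images or closures does not increase dimension. A set with fibres of constant dimension has the dimension of its base plus that of a fibre.

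Select semialgebraically, for each $\Lambda\in M_G$, an orthogonal projector $\Pi_\Lambda$ of rank $p+1$ with $K\succeq s_{p+1}(K)\Pi_\Lambda$. The closure $\mathcal P$ of the set of selected projectors is compact and has dimension at most $E_G$. The set of pairs $(\Pi,X)$ with $\Pi\in\mathcal P$ and $\Pi X=0$ has dimension at most
$$E_G+N(n-p-1)<Nn .$$
So for almost every $X$, the function $\Pi\mapsto\operatorname{tr}(\Pi S)$ has a positive minimum on $\mathcal P$. The claim follows from $\theta\ge s_{p+1}(K)\operatorname{tr}(\Pi_\Lambda S)$. $\square$

Given an index $j$, a prime on a matrix denotes its leading $(j-1)\times(j-1)$ block.

**Lemma 5.** *There is a constant $c_0>0$ such that $r_j>c_0\theta$ implies $j>k$ and $s_k(T')\gtrsim r_j$.*

*Proof.* Let $v$ be a unit eigenvector for $\lambda_{jj}$ supported in $[j]$, so that $v=Tv/r_j$. Each column of $T$ has at most $b_G$ non-zero entries. The first $j-1$ columns are those of $T'$, padded with zeros.

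As in QR factorization with column pivoting, choose columns of $T'$ one at a time, each as far as possible from the span of those already chosen. Let $\rho_1\ge\rho_2\ge\cdots$ be these distances, with $\rho_i=0$ for $i\ge j$. Every column of $T'$ is within $\rho_k$ of the span of the first $\min(k,j)-1$ chosen columns. Taking column $j$ of $T$ into account as well, we see that $v$ is within $n\rho_k/r_j$ of a vector with at most $kb_G\le N$ non-zero entries.

By (G1), there is therefore a constant $\eta>0$ such that $\rho_k\le\eta r_j$ implies $v^TSv\ge\eta$. In that case $\theta\ge\eta r_j$ by Lemma 1(a). Put $c_0=1/\eta$. Then $r_j>c_0\theta$ forces $\rho_k>\eta r_j$, and in particular $j>k$.

The first $k$ chosen columns form a matrix $Q\operatorname{diag}(\rho_1,\dots,\rho_k)U$, where $Q$ has orthonormal columns and $U$ is unit upper triangular. By the pivoting rule, the entries of $U$ have modulus at most one. Hence $\|U^{-1}\|\lesssim1$ and $s_k(T')\gtrsim\rho_k$. $\square$

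*Proof of Theorem 3.* Suppose that $r_j>c_0\theta$. All factors in Lemma 2 are upper triangular, so $T'=(L')^{-1}\Gamma'R'L'$. The inequality $s_{i+l-1}(AB)\le s_i(A)s_l(B)$ gives
$$s_k(T')\lesssim s_{p+1}\big((L')^{-1}\big)\,s_{k-p}(R'L').$$
The matrix $(L')^{-1}$ is a block of $L^{-1}$, and $K=L^{-1}L^{-T}$. So the first factor is $O(\sqrt\theta)$ by Lemma 4. By Lemma 5, there is a constant $\delta>0$ such that
$$s_{k-p}\big(\sqrt\theta\,R'L'\big)\ge\delta r_j\qquad\text{whenever } r_j>c_0\theta. \tag{6}$$
By (5), we can fix a constant $\beta>0$ with
$$2(k-p)\frac{\beta\delta^2}{1+\beta\delta^2}\ge p .$$

For $s>0$, define
$$\Delta_s=\operatorname{diag}\big(\min\{1,\bar r_i/s\}\big),\qquad Z_s=\beta\theta\,\Delta_sLL^T\Delta_s,\qquad \varphi(s)=\log\det(I+Z_s).$$
The function $\varphi$ is non-negative, continuous and piecewise smooth. For small $s$, it equals $\log\det(I+\beta\theta\Sigma_\Lambda)$. Let $s\notin\{r_1,\dots,r_n\}$, and let $\Pi$ be the coordinate projector onto $\{i:\bar r_i<s\}$. Then $s\,dZ_s/ds=-\Pi Z_s-Z_s\Pi$, so
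$$-s\frac{d\varphi}{ds}=2\operatorname{tr}\big(\Pi Z_s(I+Z_s)^{-1}\big)\ge0. \tag{7}$$

Suppose in addition that $c_0\theta<s<r$, and let $j$ be the first index with $r_j>s$. Then $\Pi$ projects onto the first $j-1$ coordinates. Since $L$ is upper triangular,
$$Z_s\succeq Y:=\beta\theta\,\Delta_sL\Pi L^T\Delta_s=\frac{\beta\theta}{s^2}\begin{pmatrix}(R'L')(R'L')^T&0\\0&0\end{pmatrix}.$$
By (6), at least $k-p$ eigenvalues of $Y$ are at least $\beta\delta^2$. The map $Z\mapsto Z(I+Z)^{-1}=I-(I+Z)^{-1}$ preserves the positive semidefinite order. Hence the right side of (7) is at least $2\operatorname{tr}(Y(I+Y)^{-1})\ge p$.

Integrating against $ds/s$ gives
$$\det(I+\beta\theta\Sigma_\Lambda)\ge\max\{1,\,r/(c_0\theta)\}^p .$$
On the other hand, Lemmas 1(b) and 4 give
$$\det\big(I+K/(\beta\theta)\big)\lesssim\max\{1,\,r/\theta\}^p .$$
The quotient of these two determinants is $\det(\beta\theta\Sigma_\Lambda)$. Therefore $\theta^n\det\Sigma_\Lambda\gtrsim1$. $\square$

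### 5.3 Sharpness of the upper bound

**Theorem 4.** *For $d\ge2$ and $n\ge1$, let $\tau(n,d)$ be the largest value of $\operatorname{mlt}(G)$ over acyclic graphs with $n$ nodes and in-degree at most $d$. Then*
$$\tfrac1{17}\min\{n,\sqrt{d^3n}\}\le\tau(n,d)\le4\min\{n,\sqrt{d^3n}\}.$$

The lower bound comes from a network in two parts. A small tree pays the determinant penalty once and produces a strong signal. That signal drives a larger part, which fits many linear relations of the sample at no further cost.

**Proposition 2.** *Let $d\ge2$, let $m\ge1$ be a power of two, and put $N=md^2$. If $n\ge4N+33N^2/d^3$, there is an acyclic graph with $n$ nodes and in-degree at most $d$ for which $\ell$ is unbounded for almost every sample of size $N$.*

*Proof.* See Appendix B. $\square$

*Proof of Theorem 4.* We have $b_G\le\min\{n,2d^2\}\le\sqrt{d^3n}$ and $E_G\le\frac32dn$. Theorem 3 gives
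$$\operatorname{mlt}(G)\le\big(1+\sqrt{9/2}\,\big)\sqrt{d^3n}+1\le4\sqrt{d^3n},$$
and Theorem 1 gives $\operatorname{mlt}(G)\le n$.

For the lower bound, let $x=\min\{n/8,\sqrt{d^3n/66}\}$. If $x\ge d^2$, choose a power of two $m$ with $x/2<md^2\le x$. Proposition 2 applies and gives $\tau(n,d)>x/2$. If $x<d^2$, take a tree of depth at most two directed towards its root, with in-degree at most $d$ and $\min\{n,1+d+d^2\}$ nodes, and add isolated nodes. Theorem 2 gives $\tau(n,d)\ge x$. Since $2\sqrt{66}<17$, the claim follows. $\square$

### 5.4 Summary

| Graph | $\operatorname{mlt}$ | $\operatorname{smt}$ | Theorems |
|---|---|---|---|
| Acyclic, no directed path of length three | $a_G$ | $a_G$ | 1, 2 |
| All edges reciprocal | $a_G$ | $a_G$ | 1, 2 |
| Reciprocal edges connect all nodes | $n$ | $n$ | 1, 2 |
| Directed path, $n\ge3$ | between $3$ and $\lceil3+3\sqrt n\rceil$ | $n$ | 1, 2, 3 |
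| Worst case over acyclic graphs of in-degree at most $d\ge2$ | of order $\min\{n,\sqrt{d^3n}\}$ | $n$ | 1, 4 |

We do not have an exact formula for $\operatorname{mlt}(G)$ on every graph, nor the worst-case order for in-degree one.

**Remark 2.** The upper bounds of Theorems 1 and 3 also hold for the continuous Lyapunov model $M^T\Sigma+\Sigma M+I=0$, with $M$ stable and supported on $G$. Indeed, its solution is the limit of $h\Sigma_{I+hM}\in\mathbf M_G$ as $h\downarrow0$.

## 6 Illustrations of ecological networks

**Example 1 (bipartite networks).** If all edges go from resources to consumers, both thresholds equal one plus the largest number of resources of a consumer. In the ten-species network of [11, Section 6.1], species 6 uses all five resources, so six sites are necessary and sufficient. If every consumer also acts on its resources, the threshold becomes ten. This is the same as for an unrestricted covariance matrix.

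**Example 2 (three trophic levels).** A predator has three prey, and each prey has three resources of its own. With edges directed up the web, the threshold is $13$. The SEM on the same graph has threshold $4$.

**Example 3 (chains).** For a directed chain with $100$ nodes, $33$ sites make the likelihood bounded, while score matching needs $100$. If the edges are made reciprocal, the likelihood needs $100$ sites too, whereas the SEM needs $3$.

## A Proof of Lemma 3

We use the nilpotent–Jacobian method of [6], which was applied to certain trees in [2]. Fix a spanning tree of reciprocal pairs in the cell, and consider the matrices supported on this tree and its loops. Let $\chi$ map such a matrix to its characteristic polynomial.

We claim that there is a nilpotent matrix $M$ at which $\chi$ is a submersion and whose adjugate has no zero entry. The lemma follows from this claim. For small $\varepsilon>0$, the polynomial $\varepsilon^mf(z/\varepsilon)$ is close to $z^m$, so it equals $\chi_{M_\varepsilon}$ for some $M_\varepsilon$ close to $M$. The matrix $M_\varepsilon/\varepsilon$ is then as required.

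We prove the claim by induction. For one node, take $M=0$, whose adjugate is $1$. Suppose that $M$ works for a tree with $m$ nodes, and attach a leaf at node $i$. Consider
$$\widehat M=\begin{pmatrix}B&\gamma e_i\\ e_i^T&\alpha\end{pmatrix},\qquad \chi_{\widehat M}(z)=(z-\alpha)\chi_B(z)-\gamma\,\psi_B(z),$$
where $B$ is supported on the old tree and $\psi_B$ is the characteristic polynomial of $B$ without row and column $i$. Note that $\psi_M(0)=\pm(\operatorname{adj}M)_{ii}\ne0$.

At $(B,\gamma,\alpha)=(M,0,0)$, the derivatives in $B$ span all multiples of $z$ of degree at most $m$. The derivative in $\gamma$ has a non-zero constant term. Together they span all polynomials of degree at most $m$. By the implicit function theorem, for small $\alpha\ne0$ we can solve $\chi_{\widehat M}=z^{m+1}$, with $(B,\gamma)\to(M,0)$ as $\alpha\to0$. The map $\chi$ is still a submersion at these solutions.

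Evaluating at $z=\alpha$ gives $\gamma=-\alpha^{m+1}/\psi_B(\alpha)$. Thus $\gamma\ne0$ and $\gamma/\alpha\to0$. The Schur complement $B-(\gamma/\alpha)e_ie_i^T$ is singular and tends to $M$, so its adjugate has no zero entry for small $\alpha$. Its right and left kernels are therefore lines, spanned by vectors $v$ and $w$ without zero entries.

The right and left kernels of $\widehat M$ are spanned by $(v,-v_i/\alpha)$ and $(w,-\gamma w_i/\alpha)$, which have no zero entries either. The adjugate of $\widehat M$ is a non-zero multiple of their outer product. This completes the induction. $\square$

## B Proof of Proposition 2

**The graph.** The first part is a tree directed towards its root $o$. Level $0$ consists of $N=md^2$ leaves. Levels $1$ and $2$ have $md$ and $m$ nodes, each with $d$ parents in the previous level. Every further level has half as many nodes as the previous one, each with two parents. The root is at level $h=2+\log_2m$. The tree has at most $2N$ nodes.

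A *band* has nodes $1,\dots,N+d-1$ and edges $i\to i+l$ for $1\le i\le N$ and $1\le l\le d-1$. The second part, $Q$, consists of $\lceil(12m+1)/(d-1)\rceil$ disjoint bands. We add an edge from $o$ to every node of $Q$.

The graph is acyclic and has in-degree at most $d$. Its number of nodes is at most
$$2N+\Big(1+\frac{26m}{d}\Big)\frac54N\le4N+\frac{33N^2}{d^3}.$$
Add isolated nodes to reach $n$, and let $P$ consist of the tree and the isolated nodes. Fix $X$ with no vanishing minor.

**Weights on $P$.** Let $w$ equal $1$ on level $1$ and vanish outside levels $0$ and $1$. Choose its $N$ leaf entries so that $X^Tw=0$. Let $A\in\mathbb R^{P\times P}$ have diagonal entries $-1$ at the leaves and $+1$ elsewhere. Give the edge leaving leaf $i$ the weight $2w_i$, and every other tree edge the weight $1$.

For fixed $\nu>0$ and $t\downarrow0$, put
$$\xi_\nu=t^{h-1}\big((1-t\nu)I-A\big)^{-1}e_o .$$
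Solve this system starting from the root. The entries of $\xi_\nu$ at level $l\ge1$ are $t^{h-1}(-t\nu)^{-(h-l+1)}$. The entry at leaf $i$ is $2w_i/(2-t\nu)$ times the entry at level $1$. Hence
$$\xi_\nu=(-\nu)^{-h}t^{-1}w+O(1),\qquad |\xi_\nu|\asymp t^{-1},\qquad |X^T\xi_\nu|\lesssim1. \tag{8}$$

**Weights on $Q$.** The vectors $y$ supported on one band with $X^Ty=0$ form a space of dimension $d-1$. By (G1), such a vector is determined by any $d-1$ of its coordinates in the band. So on this space there are identities $y_i=\sum_{l=1}^{d-1}c_{il}y_{i+l}$ for $i\le N$. Define $H\in\mathbb R^{Q\times Q}$ on each band by
$$(Hy)_i=y_i+\alpha_i\Big(y_i-\sum_{l=1}^{d-1}c_{il}y_{i+l}\Big)\quad(i\le N),\qquad (Hy)_i=y_i\quad(i>N),$$
where the $\alpha_i$ are positive and distinct over all of $Q$.

The matrix $H$ is triangular. Its eigenvalues $1+\alpha_i$ are simple. Its eigenvalue $1$ has a full eigenspace $\mathcal Y$, which has dimension at least $12m+1$ and satisfies $X^T\mathcal Y=0$. Choose $q\in\mathbb R^Q$ that is not orthogonal to the eigenvector of any $1+\alpha_i$. Then, on every eigenspace of $H$,
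$$|X^Ty|\lesssim|q^Ty|. \tag{9}$$

**The interaction matrix.** For small $t>0$, let
$$\Lambda=(1-t^3)\begin{pmatrix}A&t^{h-1}e_oq^T\\0&I-tH\end{pmatrix}\in M_G .$$
If $Hy=\nu y$, then $v(y)=y+(q^Ty)\xi_\nu$ is an eigenvector of $\Lambda$ with eigenvalue $\mu_\nu=(1-t^3)(1-t\nu)$. Here $1-\mu_\nu^2\sim2\nu t$. Lemma 1(a), (8) and (9) give
$$\|v(y)\|_\Lambda^2\asymp t^{-1}|y|^2+t^{-3}(q^Ty)^2,\qquad |X^Tv(y)|\lesssim|q^Ty|. \tag{10}$$
Let $W_\nu=\{v(y):Hy=\nu y\}$. Then $\mathbb R^n=\mathbb R^P\oplus\bigoplus_\nu W_\nu$, and all summands are invariant under $\Lambda$.

**The bound on $\theta$.** We claim that
$$|X^Tu|^2\lesssim t^3\|u\|_\Lambda^2\qquad\text{for all }u. \tag{11}$$
On $W_\nu$, this follows from (10). On $\mathbb R^P$, it follows from Lemma 1(b), because all eigenvalues there have modulus $1-t^3$. It remains to show that the projections onto the summands are uniformly bounded in the norm $\|\cdot\|_\Lambda$.

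Since $r\asymp t$, Lemma 2 shows that $F=(I-\Lambda^2)/t$ is uniformly bounded in this norm. On $\mathbb R^P$, it has a single eigenvalue $\kappa_0$, which tends to $0$. On $W_\nu$, it acts as a scalar $\kappa_\nu$, which tends to $2\nu$. The projection onto $W_\nu$ is therefore
$$\Big(\frac{F-\kappa_0I}{\kappa_\nu-\kappa_0}\Big)^n\prod_{\nu'\ne\nu}\frac{F-\kappa_{\nu'}I}{\kappa_\nu-\kappa_{\nu'}},$$
where $\nu'$ runs over the other eigenvalues of $H$. The denominators stay away from zero, so these projections are uniformly bounded. So is the complementary projection onto $\mathbb R^P$. This proves (11), and (3) gives $\theta\lesssim t^3$.

**The bound on the determinant.** Fix an eigenbasis of $H$ containing $12m$ vectors of $\mathcal Y\cap q^\perp$. The corresponding vectors $v(y)$, together with the $e_i$ for $i\in P$, form a basis of $\mathbb R^n$ whose determinant does not depend on $t$. By (10), $t^3\|v(y)\|_\Lambda^2$ is $O(t^2)$ for these $12m$ vectors and $O(1)$ for the others.

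For a leaf or an isolated node, $t^3\|e_i\|_\Lambda^2\lesssim1$. If $i$ is at level $l\ge1$, then $(A+I)(A-I)^le_i=0$. Thus $|A^ke_i|\lesssim(k+1)^{l-1}$, and
$$t^3\|e_i\|_\Lambda^2\lesssim t^3\sum_{k\ge0}(1-t^3)^{2k}(k+1)^{2l-2}\lesssim t^{-6(l-1)}.$$
The sum of $l-1$ over all nodes at levels $l\ge1$ is
$$\sigma=\sum_{l=2}^h(l-1)\,m\,2^{2-l}<4m .$$
Hadamard's inequality [12], applied to the Gram matrix of this basis for $\|\cdot\|_\Lambda$, now gives
$$\theta^n\det\Sigma_\Lambda\lesssim\det(t^3\Sigma_\Lambda)\lesssim t^{24m-6\sigma}\longrightarrow0 .$$
By (2), the likelihood is unbounded. $\square$
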